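\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Monotonicity of throughput in the forcing frequency for concave bottlenecks and power-law networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sadeghi et al.\ and Katriel showed that, in a system with a bottleneck entrance, no periodic inflow yields a larger average output than the constant inflow with the same mean. We show that this is the limiting case of a stronger fact: for every periodic waveform the average output is a non-decreasing function of the frequency, and the constant-rate output is its limit at infinite frequency. For one site with monotone nonlinear entrance and exit laws, under mild regularity assumptions, this holds exactly when the steady-state response is concave. For flows given by a smooth increasing function of the occupancy difference, it holds on all directed networks exactly when that function is a power. Both monotonicity results extend to non-periodic rates. In the ribosome flow model with two or more sites, where constant rates are known to be optimal, we show that monotonicity can fail.
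\end{abstract}

\section{Introduction}

When uneven operation of a transport system costs throughput, can the cost always be reduced by making the fluctuations faster? A basic setting for this question is the bottleneck model of Sadeghi et al.\ \cite{sadeghi1,sadeghi2},
\begin{equation}\label{de}
x'(t)=\sigma(t)(1-x(t))-\lambda x(t),
\end{equation}
in which $x\in[0,1]$ is the occupancy, $\sigma\geq 0$ is the inflow rate and $\lambda x$ is the output. Those authors proved that a periodic inflow with mean $\bar\sigma$ produces an average output of at most $\lambda\bar\sigma/(\lambda+\bar\sigma)$, the value for constant inflow. Katriel \cite{katriel} derived this from an integral identity, and extended it to non-periodic inflow.

The result has since been generalized in two directions. Following partial results of Ofir et al.\ \cite{ofir}, Massas and Margaliot \cite{massas} proved that constant rates are optimal in the ribosome flow model, a chain of $n$ sites which reduces to (\ref{de}) for $n=1$, even when all the rates vary. Zhou \cite{zhou} replaced the vacancy $1-x$ by a nonlinear function $g(x)$. He or she gave a sufficient condition for optimality in chains, and showed that for one site constant rates are optimal if and only if $x/g(x)$ is convex.

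Each of these theorems compares a time-varying input with a constant one. Here we compare time-varying inputs with each other. Fix an arbitrary periodic waveform $\sigma$, and let $w(\omega)$ be the average output under the inflow $\sigma(\omega t)$. The constant-rate output is the limit of $w(\omega)$ as $\omega\to\infty$, so the theorems above say that $w(\omega)\leq w(\infty)$. We ask when
$$w(\omega)\leq w(\nu)\qquad\text{for all }0<\omega<\nu\leq\infty ,$$
that is, when no waveform has a resonant frequency. For (\ref{de}) the answer is contained in the identity
\begin{equation}\label{two}
w(\nu)-w(\omega)=\frac{\nu+\omega}{\nu-\omega}\cdot\frac1T\int_0^T(\lambda+\sigma)(x_\nu-x_\omega)^2\,dt,
\end{equation}
where $x_\omega,x_\nu$ are the two periodic responses, rescaled to the period $T$ of $\sigma$. The identity of \cite{katriel} is the case $\nu=\infty$. Our main results concern nonlinear systems.

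Section \ref{model} sets up the general model. In section \ref{single} we show that for one site with nonlinear kinetics, monotonicity holds whenever constant rates are optimal. This strengthens the main theorem of \cite{katriel}, and the one-site theorem of \cite{zhou}, with no added hypothesis. In section \ref{networks} we prove monotonicity, and with it optimality of constant rates, on every directed network in which the flows are proportional to a fixed power of the occupancy difference. We also show that no other smooth increasing function of the difference has either property on all networks. Section \ref{general} removes the assumption of periodicity. Section \ref{chain} shows that the theorem of \cite{massas} cannot be strengthened in this way for any $n\geq2$, so that monotonicity is in general a strictly stronger property than optimality.

The closest earlier results on the effect of speed that we know of come from queueing theory, where (\ref{de}) governs the probability that a server with no waiting room is busy. Fond and Ross \cite{fond} showed that faster modulation reduces the loss when the rates follow a two-state Markov chain, and Du and Pinedo \cite{du} treated further Markov chains under additional conditions. A result of similar form, for principal eigenvalues of periodic parabolic operators, is due to Liu et al.\ \cite{liu}. Our arguments work for each individual input and assume nothing about its shape.

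\section{The model and its limiting frequencies}
\label{model}

A network has sites $1,\dots,n$, with sizes $c_i>0$ and occupancies $x_i\in[0,1]$, together with a source $x_0=1$ and a sink $x_{n+1}=0$. For $0\leq i\leq n$, $1\leq j\leq n+1$, $i\neq j$, the flow from $i$ to $j$ is
$$f_{ij}=u_{ij}(t)F_{ij}(x_i,x_j).$$
The rates $u_{ij}$ are always non-negative and locally integrable, and an absent edge has rate zero. Each $F_{ij}:[0,1]^2\to[0,\infty)$ is continuous, non-decreasing in its first argument and non-increasing in its second, with $F_{ij}(0,\cdot)=F_{ij}(\cdot,1)=0$. If we apply the rates $u(\omega t)$ and then take $\omega t$ as the time variable, which does not affect time averages, the equations become
\begin{equation}\label{net}
\omega c_ix_i'=\sum_jf_{ji}-\sum_jf_{ij},\qquad 1\leq i\leq n.
\end{equation}
Solutions are absolutely continuous, and differential relations are understood almost everywhere. The admitted flow $a=\sum_jf_{0j}$ and the output $b=\sum_if_{i,n+1}$ satisfy
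\begin{equation}\label{mass}
a-b=\omega\Big(\sum_{i=1}^nc_ix_i\Big)'.
\end{equation}
For $T$-periodic rates we write $\av{\cdot}$ for the mean over a period, put $\bar u=\av{u}$, and define
$$w(\omega)=\av{b}=\av{a}$$
along a $T$-periodic solution. For constant rates $u$, we let $W(u)$ be the output at a steady state. The next lemma, which uses the standard $\ell^1$ estimate for compartmental systems, justifies these definitions. In it $|z|_1=\sum c_i|z_i|$, $|u|=\sum|u_{ij}|$, and $M$ is an upper bound for all the $F_{ij}$.

\begin{lemma}\label{basic}
Each initial state in $[0,1]^n$ determines a unique solution of (\ref{net}) in $[0,1]^n$ for $t\geq0$. Solutions $x,\tilde x$ with rates $u,\tilde u$ and the same $\omega$ satisfy
\begin{equation}\label{l1}
\omega\,|x-\tilde x|_1'+|a-\tilde a|\leq 3M|u-\tilde u|.
\end{equation}
The quantities $w(\omega)$ and $W(u)$ are well defined, $W$ is Lipschitz and homogeneous of degree one, and for periodic rates
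\begin{equation}\label{limits}
\lim_{\omega\to0}w(\omega)=\av{W(u(\cdot))},\qquad \lim_{\omega\to\infty}w(\omega)=W(\bar u).
\end{equation}
\end{lemma}

To see this, extend $F_{ij}$ to $\mathbb R^2$ by projecting each argument onto $[0,1]$. Carath\'eodory's theorem gives global solutions. They stay in the cube, because $x_i'\leq0$ when $x_i>1$ and $x_i'\geq0$ when $x_i<0$. Let $s_i=\operatorname{sgn}(x_i-\tilde x_i)$, so that $s_0=s_{n+1}=0$, and let $\Delta_{ij}=F_{ij}(x_i,x_j)-F_{ij}(\tilde x_i,\tilde x_j)$. Then
$$\omega\,|x-\tilde x|_1'=\sum_{i,j}(s_j-s_i)(f_{ij}-\tilde f_{ij})\leq\sum_{i,j}(s_j-s_i)u_{ij}\Delta_{ij}+2M|u-\tilde u|.$$
If $s_j>s_i$ then $x_j\geq\tilde x_j$ and $x_i\leq\tilde x_i$, so $\Delta_{ij}\leq0$. Likewise $s_j<s_i$ gives $\Delta_{ij}\geq0$. Thus no term of the last sum is positive. The terms with $i=0$ add up to $-\sum_ju_{0j}|\Delta_{0j}|\leq-|a-\tilde a|+M|u-\tilde u|$. This proves (\ref{l1}), and with it uniqueness and continuous dependence.

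For periodic rates, Brouwer's theorem now gives a periodic solution, and integrating (\ref{l1}) over a period shows that all periodic solutions have the same $a$. By (\ref{net}) their oscillation is $O(1/\omega)$. Hence any sequence of them with $\omega\to\infty$ has a subsequence converging uniformly to a constant, and averaging (\ref{net}) shows that this constant is a steady state for $\bar u$. So steady states exist. Being periodic solutions, all steady states for given constant rates have the same output, and the second limit in (\ref{limits}) follows. Homogeneity of $W$ is clear, and (\ref{l1}) gives $|W(u)-W(\tilde u)|\leq3M|u-\tilde u|$.

Finally, let $\tilde u\geq 0$ be a step function with $N$ steps on $[0,T]$. Comparing a periodic solution, on each step, with a steady state for $\tilde u$, we get
$$\int_0^T|a-W(u(t))|\,dt\leq N\omega\sum_ic_i+6M\int_0^T|u-\tilde u|\,dt.$$
Letting $\omega\to0$ and then $\tilde u\to u$ in $L^1$ gives the first limit, and completes the proof.

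\medskip

We will use two consequences of (\ref{limits}). First, if $w$ is non-decreasing then $w(\omega)\leq W(\bar u)$. Second, if $w(\omega)\leq W(\bar u)$ for all periodic rates and all $\omega$, then
\begin{equation}\label{conc}
W\text{ is concave, and non-decreasing in each rate.}
\end{equation}
Indeed, concavity follows by taking rates which switch between two values and letting $\omega\to0$. Together with homogeneity it gives $W(u+v)\geq W(u)+W(v)\geq W(u)$ for $v\geq0$.

\section{Periodic rates at a single site}
\label{single}

We consider the nonlinear bottleneck
\begin{equation}\label{one}
\omega x'=\sigma(t)g(x)-\lambda(t)h(x),
\end{equation}
which is (\ref{net}) with $n=1$, $c_1=1$, $F_{01}=x_0g(x_1)$ and $F_{12}=h(x_1)(1-x_2)$. We assume throughout that:
\begin{itemize}
\item $g$ is Lipschitz and non-increasing on $[0,1]$, positive on $[0,1)$, and $g(1)=0$;
\item $h$ is continuous and non-decreasing on $[0,1]$, and $h(0)=0$;
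\item $\Phi=h/g$ is strictly increasing on $[0,1)$.
\end{itemize}
Then $\Phi$ maps $[0,1)$ onto $[0,\infty)$, and for $\lambda>0$ the steady output is
$$W(\sigma,\lambda)=\lambda H(\sigma/\lambda),\qquad H=h\circ\Phi^{-1}.$$

\begin{theorem}\label{main}
For (\ref{one}) the following are equivalent:
\begin{itemize}
\item[(a)] $H$ is concave.
\item[(b)] $w(\omega)\leq W(\bar\sigma,\bar\lambda)$ for all $T$-periodic rates $\sigma,\lambda$ and all $\omega>0$.
\item[(c)] $w$ is non-decreasing on $(0,\infty)$ for all $T$-periodic rates $\sigma,\lambda$.
\end{itemize}
If $H$ is strictly concave, $\bar\lambda>0$, and $\sigma$ is not almost everywhere a constant multiple of $\lambda$, then $w$ is strictly increasing.
\end{theorem}

For (\ref{de}) we have $H(r)=r/(1+r)$. Thus for constant $\lambda>0$, every non-constant periodic inflow, and $0<\omega<\nu$,
$$\av{\frac{\lambda\sigma}{\lambda+\sigma}}<w(\omega)<w(\nu)<\frac{\lambda\bar\sigma}{\lambda+\bar\sigma}.$$
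When $h(x)=x$, condition (a) says that $x/g(x)$ is convex, and the equivalence of (a) and (b) is the classification in \cite{zhou}. The new assertion is (c).

We deduce it from an identity which compares two frequencies and does not require periodicity. Suppose that $H$ is concave. It is bounded and non-decreasing, $H(0)=0$, and $H(r)/r=g(\Phi^{-1}(r))\to g(0)$ as $r\to0$. Its right derivative at $r$ is therefore $\mu((r,\infty))$ for a positive measure $\mu$ on $(0,\infty)$ of mass $g(0)$. Hence $H(r)=\int\min(r,k)\,d\mu(k)$, and dividing by $r=\Phi(x)$ gives
\begin{equation}\label{rep}
g(0)-g(x)=\int\Big(1-\frac{k}{\Phi(x)}\Big)_+d\mu(k).
\end{equation}
Here $z_+=\max(z,0)$, and the integrand is taken to be $0$ when $x=0$.

\begin{lemma}\label{lem1}
Let $H$ be concave and $0<\omega<\nu$. There are non-negative functions $B$ and $D_k$ ($k>0$) on $[0,1)^2$ with the following properties: $B(0,0)=0$, and $D_k(x,y)>0$ when $k$ lies strictly between $\Phi(x)$ and $\Phi(y)$. Moreover, if $x,y$ solve (\ref{one}) with the same rates at frequencies $\omega,\nu$, and $x(0),y(0)<1$, then $x,y<1$ for all $t\geq0$ and
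\begin{equation}\label{id1}
\int_0^\tau\sigma\,(g(y)-g(x))\,dt=\int_0^\tau\lambda\int D_k(x,y)\,d\mu(k)\,dt+\Big[B(x,y)\Big]_0^\tau .
\end{equation}
\end{lemma}

Let us first obtain Theorem \ref{main}. The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) were noted at the end of section \ref{model}, since $H=W(\cdot,1)$. Assume (a). If $\bar\lambda=0$ then $w\equiv0$. If $\bar\lambda>0$, a periodic solution cannot be identically $1$, so by the lemma and periodicity it is always below $1$. For periodic $x,y$ and $\tau=T$, the left side of (\ref{id1}) is $T(w(\nu)-w(\omega))$ and the last term vanishes. This proves (c).

If $H$ is strictly concave, $\mu$ gives positive mass to every open interval. Then $w(\omega)=w(\nu)$ forces $x=y$ almost everywhere on the set $S=\{\lambda>0\}$. Put $Q(x)=\int_0^xdz/g(z)$, so that
\begin{equation}\label{Q}
\omega Q(x)'=\sigma-\lambda\Phi(x),\qquad \nu Q(y)'=\sigma-\lambda\Phi(y).
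\end{equation}
The right sides agree almost everywhere, so $\nu Q(y)-\omega Q(x)$ is constant. Thus $Q(x)$ takes a single value almost everywhere on $S$, and $Q(x)'=0$ almost everywhere on $S$. Outside $S$ we have $Q(x)'=\sigma/\omega\geq0$. By periodicity $x$ is constant, and $\sigma=\Phi(x)\lambda$. This gives the last statement of the theorem.

\medskip

We turn to the proof of Lemma \ref{lem1}. Since $g$ is Lipschitz and $g(1)=0$, we have $Q(x)\to\infty$ as $x\to1$. As long as $x<1$, (\ref{Q}) gives $\omega Q(x)'\leq\sigma$, so $x$ never reaches $1$. The same holds for $y$. Write $r=\Phi(x)$ and $s=\Phi(y)$.

In the manner of Kruzhkov's entropy method \cite{kruzhkov}, we treat one level $k>0$ at a time. Let $q_k=Q(\Phi^{-1}(k))$ and
$$\xi=\omega\,(Q(x)-q_k),\qquad \eta=\nu\,(Q(y)-q_k).$$
Then $\xi$ has the sign of $r-k$, $\eta$ has the sign of $s-k$, and $\xi/\omega-\eta/\nu$ has the sign of $r-s$. By (\ref{Q}),
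\begin{equation}\label{xieta}
\xi'=\sigma-\lambda r,\qquad\eta'=\sigma-\lambda s,\qquad\big((\eta-\xi)_+\big)'=\mathbf 1_{\{\eta>\xi\}}\lambda(r-s).
\end{equation}
Define a $C^1$ function $P$ on $\mathbb R$ by $P(z)=0$ for $z\leq0$ and
$$P'(z)=1-\frac{k}{\Phi(Q^{-1}(q_k+z))}\qquad\text{for }z\geq0.$$
It is convex, $0\leq P'\leq1$, and $P'(\xi/\omega)=(1-k/r)_+$. Multiplying $\sigma=\xi'+\lambda r$ by the last quantity gives
$$\sigma(1-k/r)_+=\big(\omega P(\xi/\omega)\big)'+\lambda(r-k)_+ .$$
We subtract the corresponding equation for $y$ and use (\ref{xieta}), to find
\begin{equation}\label{level}
\sigma\big[(1-k/r)_+-(1-k/s)_+\big]=\lambda D_k+B_k',
\end{equation}
where
\begin{align*}
D_k&=(r-k)_+-(s-k)_+-\mathbf 1_{\{\eta>\xi\}}(r-s),\\
B_k&=(\eta-\xi)_++\omega P(\xi/\omega)-\nu P(\eta/\nu).
\end{align*}

We check the sign of $D_k$, using $\omega<\nu$.
\begin{itemize}
\item If $\eta\leq\xi$, then $D_k=(r-k)_+-(s-k)_+$, which is non-negative if $s\leq k$. If $s>k$, then $0<\eta\leq\xi$, so $\xi/\omega>\eta/\nu$ and $D_k=r-s>0$.
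\item If $\eta>\xi$, then $D_k=(k-r)_+-(k-s)_+$, which is non-negative if $s\geq k$. If $s<k$, then $\xi<\eta<0$, so $\xi/\omega<\eta/\nu$ and $D_k=s-r>0$.
\end{itemize}
If $s<k<r$ we are in the first case, and if $r<k<s$ we are in the second. In both situations $D_k=|r-k|>0$.

Next, using first $0\leq P'\leq1$, and then convexity together with $P(0)=0$, we have
$$\nu P(\eta/\nu)\leq(\eta-\xi)_++\nu P(\xi/\nu)\leq(\eta-\xi)_++\omega P(\xi/\omega),$$
so $B_k\geq0$. At $x=y=0$ we have $\eta<\xi<0$, so $B_k=0$. Also $B_k\leq\nu Q(y)+\omega Q(x)$ for all $k$, so $B=\int B_k\,d\mu(k)$ is finite. Integrating (\ref{level}) over $[0,\tau]$ and then against $\mu$, and using (\ref{rep}), gives (\ref{id1}). This proves Lemma \ref{lem1}.

\section{Extension to networks}
\label{networks}

In (\ref{de}) each of the two flows is proportional to a drop in occupancy, from $1$ to $x$ and from $x$ to $0$. We now consider arbitrary networks with flows driven by such drops:
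\begin{equation}\label{diff}
f_{ij}=u_{ij}(t)\,\varphi\big((x_i-x_j)_+\big).
\end{equation}
Here $\varphi$ is continuous on $[0,1]$, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,1)$. The graph may have cycles and several entrances and exits, and all the rates may vary independently. A two-way link is obtained by taking $u_{ij}=u_{ji}$.

\begin{theorem}\label{main2}
For the flow law (\ref{diff}) the following are equivalent:
\begin{itemize}
\item[(a)] $\varphi(d)=Cd^\alpha$ for some $C,\alpha>0$.
\item[(b)] $w(\omega)\leq W(\bar u)$ for every network, all $T$-periodic rates and all $\omega>0$.
\item[(c)] $w$ is non-decreasing for every network and all $T$-periodic rates.
\end{itemize}
When they hold, $w$ is strictly increasing unless (\ref{net}) has a constant solution, in which case $w\equiv W(\bar u)$.
\end{theorem}

The implication (a)$\Rightarrow$(c) again rests on an identity. Absorb $C$ into the rates, and put $p=\alpha+1$, $\|z\|^2=\sum_{i=1}^nc_iz_i^2$, and
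$$E(x)=\frac1p\sum_{i,j}u_{ij}(t)(x_i-x_j)_+^p,\qquad D(y,x)=E(y)-E(x)-\nabla E(x)\cdot(y-x),$$
with the dependence on $t$ suppressed. The function $E$ is convex and $C^1$ in $(x_1,\dots,x_n)$, so $D\geq0$.

\begin{lemma}\label{lem2}
Let $\varphi(d)=d^\alpha$. Let $x,y$ solve (\ref{net}) with the same rates at frequencies $\omega,\nu$, and let $a_x,a_y$ be their admitted flows. Then
\begin{equation}\label{id2}
\begin{split}
(\nu-\omega)(a_y-a_x)={}&p\,\big(\nu D(y,x)+\omega D(x,y)\big)\\
&+\tfrac12\big(\alpha\omega\nu\|x-y\|^2+\|\nu y-\omega x\|^2\big)'.
\end{split}
\end{equation}
\end{lemma}

For the proof, note that (\ref{net}) reads $\omega c_ix_i'=-\partial_iE(x)$. We differentiate the squared distance between the solutions, as is usual for gradient flows of convex functions \cite{brezis}, except that our two solutions move at different speeds:
\begin{align*}
\tfrac12\omega\nu\big(\|x-y\|^2\big)'&=\nu\nabla E(x)\cdot(y-x)+\omega\nabla E(y)\cdot(x-y)\\
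&=(\nu-\omega)(E(y)-E(x))-\nu D(y,x)-\omega D(x,y).
\end{align*}
The power law ties $E$ to the admitted flow. Collecting the coefficient of each $x_i$, and recalling that $x_0=1$ and $x_{n+1}=0$, we have
\begin{equation}\label{euler}
pE(x)=\sum_{i,j}f_{ij}\,(x_i-x_j)=a_x-\tfrac12\omega\big(\|x\|^2\big)',
\end{equation}
and similarly for $y$. Multiplying the previous equation by $p$ and substituting gives (\ref{id2}), because
$$p\,\omega\nu\|x-y\|^2+(\nu-\omega)\big(\nu\|y\|^2-\omega\|x\|^2\big)=\alpha\omega\nu\|x-y\|^2+\|\nu y-\omega x\|^2.$$

\medskip

We now prove Theorem \ref{main2}. Averaging (\ref{id2}) along periodic solutions shows that (a) implies (c), and we know that (c) implies (b).

Suppose that (a) holds and that $w(\omega)=w(\nu)$ for some $\omega<\nu$. Then $D(y,x)=0$ almost everywhere. Now $D$ is a sum of non-negative terms, one for each edge, and a convex $C^1$ function has the same derivative at all points where it meets a given tangent line. Hence $(x_i-x_j)_+=(y_i-y_j)_+$ whenever $u_{ij}>0$. The two solutions therefore have the same flows $f_{ij}$, so $\omega x'=\nu y'$. Also $z=x-y$, with $z_0=z_{n+1}=0$, satisfies $z_i=z_j$ whenever $f_{ij}>0$. Let $\chi(\zeta)=\zeta^2\prod_{i=1}^n(\zeta-z_i(0))^2$. Since $\chi'(0)=0$,
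$$\Big(\sum_{i=1}^nc_i\chi(z_i)\Big)'=\Big(\frac1\omega-\frac1\nu\Big)\sum_{i,j}f_{ij}\big(\chi'(z_j)-\chi'(z_i)\big)=0.$$
Thus each $z_i(t)$ stays in the finite zero set of $\chi$, and is constant. So $x'=y'$, which together with $\omega x'=\nu y'$ shows that $x$ is constant. Conversely, a constant solution solves (\ref{net}) for every $\omega$, and then $w\equiv W(\bar u)$.

It remains to show that (b) implies (a). By (\ref{conc}), adding an edge never lowers the steady output. Calvert and Keady \cite{calvert} found that the absence of Braess's paradox characterizes power laws in steady pipe networks, and we give a direct proof of the version needed here. Let $\rho=\varphi/\varphi'$. An edge with rate $1/\varphi(d)$, $0<d<1$, carries a flow $m$ near $1$ when its drop is $\delta_d(m)=\varphi^{-1}(m\varphi(d))$. We have $\delta_d(1)=d$ and $\delta_d'(1)=\rho(d)>0$.

Choose $d_1,d_2,d_3>0$ with sum $1$, and $z\in(0,1)$. Take $n=3$, with a path $0\to1\to2\to4$ having drops $d_1,d_2,d_3$ and a path $0\to3\to4$ having drops $1-z,z$. Choose the rates so that each of these edges carries unit flow. This is a steady state with $x_1=d_2+d_3$, $x_3=z$ and output $2$. Keeping these rates fixed, transfer a small flow $\varepsilon$ from site $1$ to site $3$. The flows $m_1,m_2$ entering the two paths must then satisfy
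$$\delta_{d_1}(m_1)+\delta_{d_2}(m_1-\varepsilon)+\delta_{d_3}(m_1-\varepsilon)=1,\qquad \delta_{1-z}(m_2)+\delta_z(m_2+\varepsilon)=1.$$
The implicit function theorem gives a solution with
$$m_1+m_2=2+\varepsilon\,(\theta-\Theta(z))+o(\varepsilon),$$
$$\theta=\frac{\rho(d_2)+\rho(d_3)}{\rho(d_1)+\rho(d_2)+\rho(d_3)},\qquad\Theta(z)=\frac{\rho(z)}{\rho(1-z)+\rho(z)}.$$
If $z<d_2+d_3$, any small $\varepsilon>0$ is realized by adding an edge $1\to3$ with a suitable rate, so $\theta\geq\Theta(z)$. If $z>d_2+d_3$, any small $\varepsilon<0$ is realized by an edge $3\to1$, so $\theta\leq\Theta(z)$. By continuity $\theta=\Theta(d_2+d_3)$, which means that
$$\rho(d_2+d_3)=\rho(d_2)+\rho(d_3).$$
As $\rho$ is continuous and positive on $(0,1)$, we get $\rho(d)=d/\alpha$ for some $\alpha>0$. Hence $\varphi(d)=Cd^\alpha$, and Theorem \ref{main2} is proved.

\medskip

For (\ref{de}) we have $p=2$ and $D(x,y)=D(y,x)=\frac12(\lambda+\sigma)(x-y)^2$, so the mean of (\ref{id2}) is (\ref{two}). This also tells us how much of the lost output can be recovered by raising the frequency.

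\begin{corollary}
For (\ref{de}) with $\lambda>0$ and a non-constant periodic inflow, the loss $G(\omega)=\frac{\lambda\bar\sigma}{\lambda+\bar\sigma}-w(\omega)$ satisfies
$$\Big(\frac\omega\nu\Big)^2\leq\frac{G(\nu)}{G(\omega)}<1\qquad(0<\omega<\nu).$$
With $\nu/\omega$ fixed, the ratio tends to the lower bound as $\omega\to\infty$, and to the upper bound as $\omega\to0$.
\end{corollary}

Indeed, $G$ is positive, bounded and strictly decreasing by Theorem \ref{main}, which gives the claims about the upper bound. Let $x^*=\bar\sigma/(\lambda+\bar\sigma)$. Averaging the equation gives $\av{(\lambda+\sigma)(x_\omega-x^*)}=0$. So $x_\omega$ takes the value $x^*$, and $x_\omega-x^*=O(1/\omega)$ uniformly. Letting $\nu\to\infty$ in (\ref{two}) yields the identity $G(\omega)=\av{(\lambda+\sigma)(x_\omega-x^*)^2}$ of \cite{katriel}, and shows that $\omega^2G(\omega)$ is bounded. By the triangle inequality in $L^2$ with weight $\lambda+\sigma$, and (\ref{two}),
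$$\big(\sqrt{G(\omega)}-\sqrt{G(\nu)}\big)^2\leq\av{(\lambda+\sigma)(x_\omega-x_\nu)^2}=\frac{\nu-\omega}{\nu+\omega}\big(G(\omega)-G(\nu)\big).$$
Dividing by $\sqrt{G(\omega)}-\sqrt{G(\nu)}$ and rearranging gives $\omega\sqrt{G(\omega)}\leq\nu\sqrt{G(\nu)}$. Thus $\omega^2G(\omega)$ is non-decreasing with a finite positive limit, which gives the claims about the lower bound.

\section{Extension to non-periodic rates}
\label{general}

Let the rates now be arbitrary non-negative functions in $L^1_{loc}[0,\infty)$, and define
$$w_-(\omega)=\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau b\,dt,\qquad w_+(\omega)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau b\,dt.$$
By (\ref{mass}) we may replace $b$ by $a$ in these formulas. By (\ref{l1}), a change of the initial state changes $\int_0^\tau a\,dt$ by at most $\omega\sum c_i$, so $w_\pm$ do not depend on that state. We write $A(\omega,\tau)=\int_0^\tau a\,dt$ for the solution with $x(0)=0$. In the original time variable, $A(\omega,\tau)/\tau$ is the mean flow admitted by an initially empty system while the schedule $u|_{[0,\tau]}$ is run at speed $\omega$.

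\begin{theorem}\label{main3}
Consider either (\ref{one}) with concave $H$, or any network (\ref{diff}) with $\varphi(d)=Cd^\alpha$, where $C,\alpha>0$. For every $\tau>0$, the function $A(\omega,\tau)$ is non-decreasing in $\omega$. Consequently $w_-$ and $w_+$ are non-decreasing. If the numbers $\bar u_{ij}=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau u_{ij}\,dt$ are finite, then
$$w_+(\omega)\leq w_+(\nu)\leq W(\bar u)\qquad(0<\omega<\nu).$$
\end{theorem}

The first assertion follows from (\ref{id1}), and from (\ref{id2}) integrated over $[0,\tau]$. In both, the boundary term vanishes at $x=y=0$ and is non-negative at time $\tau$. Dividing by $\tau$ and letting $\tau\to\infty$ gives the monotonicity of $w_\pm$.

For the bound by $W(\bar u)$, take $x(0)=0$ and any frequency $\omega$. In the case of (\ref{one}), let $\Sigma=\int_0^\tau\sigma\,dt$ and $\Lambda=\int_0^\tau\lambda\,dt$. By (\ref{Q}) we have $\int_0^\tau\lambda\Phi(x)\,dt\leq\Sigma$. If $\Lambda=0$ there is no output, and otherwise Jensen's inequality gives
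$$\frac1\tau\int_0^\tau b\,dt=\frac1\tau\int_0^\tau\lambda H(\Phi(x))\,dt\leq\frac\Lambda\tau H\Big(\frac\Sigma\Lambda\Big)=W\Big(\frac\Sigma\tau,\frac\Lambda\tau\Big).$$
The bound follows because $W$ is continuous and, by (\ref{conc}), non-decreasing.

In the case of a network, again with $C$ absorbed into the rates, we follow \cite{katriel} in comparing $x$ with a steady state $e$ for the rates $\bar u$. Convexity gives
$$\tfrac12\omega\big(\|x-e\|^2\big)'=\nabla E(x)\cdot(e-x)\leq E(e)-E(x).$$
Together with (\ref{euler}), this yields $\int_0^\tau a\,dt\leq p\int_0^\tau E(e)\,dt+O(1)$ as $\tau\to\infty$. Therefore $w_+(\omega)\leq\sum\bar u_{ij}(e_i-e_j)_+^p$. The last sum equals $W(\bar u)$, by (\ref{euler}) applied to $e$, and the proof is complete.

\section{Failure of monotonicity in the ribosome flow model}
\label{chain}

The ribosome flow model is the network with $c_i=1$ whose only flows are
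$$f_{i,i+1}=u_i(t)\,x_i(1-x_{i+1}),\qquad0\leq i\leq n.$$
For continuous positive periodic rates, $w(\omega)\leq W(\bar u)$ for every $n$ \cite{massas}. For $n=1$, $w$ is non-decreasing by Theorem \ref{main}. We show that this is the only such $n$, even if only the inflow varies.

\begin{theorem}\label{main4}
Let $n\geq2$ and $0<\omega<\nu$. There are positive constants $u_1,\dots,u_n$ and a smooth positive $2\pi$-periodic inflow rate $u_0=\sigma$ for which $w(\nu)<w(\omega)$.
\end{theorem}

We first choose the waveform. For a $2\pi$-periodic function $v$, let $y_\omega$ be the periodic solution of $\omega y'+y=v$, and put $J(\omega)=\av{v^2y_\omega}$. We claim that $J(\nu)>J(\omega)$ for some smooth positive $v$.

Take a smooth $2\pi$-periodic $\psi$ with $\av{\psi}=0$, $\av{\psi^2}=1$ and $\psi\geq-\frac14$. It can be obtained by centering and normalizing a sufficiently narrow non-negative bump. For integers $N\geq1$ let
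$$v(t)=2+\cos t+\beta(t)\psi(Nt),\qquad\beta(t)=\sqrt{11-\cos t-(2+\cos t)^2}.$$
Since $1\leq\beta\leq\sqrt{11}<4$, the function $v$ is smooth and positive. As $N\to\infty$ it stays bounded, and $v\to2+\cos t$ and $v^2\to11-\cos t$ weakly in $L^2(0,2\pi)$. Hence $y_\omega\to2+(\cos t+\omega\sin t)/(1+\omega^2)$ uniformly, and
$$J(\omega)\to22-\frac1{2(1+\omega^2)}.$$
The limit is strictly increasing in $\omega$, so the claim holds for large $N$. We fix such a $v$.

Now let $\sigma=\varepsilon v$, $u_1=L=\varepsilon^{-4}$ and $u_2=\dots=u_n=1$, where $0<\varepsilon<1$ is so small that $m=\max\sigma\leq\frac18$. The box
$$0\leq x_1\leq2m/L,\qquad0\leq x_i\leq4m\quad(2\leq i\leq n)$$
is forward invariant. Indeed, on the upper face for site $i$, the flow into that site is at most $\gamma_i$ and the flow out of it is at least $\gamma_i$, where $\gamma_1=m$, $\gamma_2=2m$, and $\gamma_i=4m(1-4m)$ for $i\geq3$. The box therefore contains a periodic solution, which we use to compute $w(\omega)$. The constants in the following estimates depend only on $v$ and $\omega$.

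We have $\bar\sigma-w(\omega)=\av{\sigma x_1}$, and the first equation of the system is
$$Lx_1(1-x_2)=\sigma-\sigma x_1-\omega x_1'.$$
We multiply it by $\sigma/(1-x_2)$, average, and integrate the last term by parts. Since $x_1=O(1/L)$, $x_2\leq\frac12$ and $\omega|x_2'|\leq4m$, this gives
\begin{equation}\label{loss}
L\,(\bar\sigma-w(\omega))=\av{\frac{\sigma^2}{1-x_2}}+O(1/L).
\end{equation}
Adding the first two equations, with $x_3=0$ if $n=2$, shows that $z=x_1+x_2$ satisfies
$$\omega z'+z=\sigma+(1-\sigma)x_1+x_2x_3=\varepsilon v+O(\varepsilon^2).$$
The periodic solution of $\omega y'+y=f$ is bounded in absolute value by $\max|f|$, so $x_2=\varepsilon y_\omega+O(\varepsilon^2)$. Substituting in (\ref{loss}), we obtain
$$L\,(\bar\sigma-w(\omega))=\varepsilon^2\av{v^2}+\varepsilon^3J(\omega)+O(\varepsilon^4).$$
The same expansion holds at the frequency $\nu$. Therefore
$$L\,(w(\omega)-w(\nu))=\varepsilon^3\big(J(\nu)-J(\omega)\big)+O(\varepsilon^4),$$
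which is positive for small $\varepsilon$. This proves Theorem \ref{main4}.

\end{document}
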